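# On the Complexity of Stochastic Compositional Minimax Optimization with Few Dual Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

For stochastic multi-level compositional minimax problems with a Polyak–Łojasiewicz (PL) dual, Zhang and Gao obtained the rate $O(\kappa^{3/2}/\epsilon^3)$, where $\kappa$ is the condition number and $\epsilon$ the accuracy. A lower bound of this order is known in high dimension, but both of their applications have a single dual variable. We show that the optimal exponent of $\kappa$ depends on the dual dimension $m$. We assume smooth samples, bounded variance and fixed depth. For $m=1$ and $\epsilon\le\kappa^{-4}$, we find an $\epsilon$-stationary point with probability $9/10$ in $\kappa^{1/2+o(1)}/\epsilon^3$ oracle calls. When inner levels are present, this also requires a Lipschitz mixed second derivative of the outer function. Conversely, for $\epsilon\le c\kappa^{-2}$ and large primal dimension, every randomized algorithm needs $\Omega(\kappa^{\min\{m,3\}/2}/\epsilon^3)$ calls, even without composition and with a strongly concave dual. Thus the optimal exponent is $1/2$ for one dual variable, while three dual variables rule out any improvement on $3/2$.

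## 1 Introduction

We study the oracle complexity of

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^m}F(x,y),\qquad F(x,y)=\mathbb E[f(x,G(x),y;\zeta)],\tag{1}$$

where $G=g^{(K)}\circ\cdots\circ g^{(1)}$ and $g^{(k)}=\mathbb E[g^{(k)}(\cdot;\xi^{(k)})]$. The function $F$ is nonconvex in $x$ and PL in $y$. Dropping the first argument of $f$ gives the problem of Zhang and Gao [1]. Dropping the second, which we denote by $K=0$, gives classical minimax optimization.

Zhang and Gao combine smoothing with variance reduction to reach the rate $O(\kappa^{3/2}/\epsilon^3)$. Lower bounds of the same order [3, 4] suggest that this cannot be improved. However, the hard instance of [3] places a long chain in the dual space, whose dimension grows as $\epsilon\to0$. The applications in [1], deep AUC maximization and multi-instance learning, have $m=1$. This raises a question: **How many dual variables does it take to make $\kappa^{3/2}$ necessary?**

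Table 1: Oracle complexity for small $\epsilon$. Theorems 4.1 and 5.1 give the precise conditions.

| Result | Dual dimension | Complexity | Setting |
|---|---|---|---|
| Smoothed-SMCGDA-VR [1] | any | $O(\kappa^{3/2}/\epsilon^3)$ | PL, multi-level |
| VR-SPDE [2] | any | $O(\kappa^{3/2}/\epsilon^3)$ | strongly concave |
| Lower bound [3] | grows with $1/\epsilon$ | $\Omega(\kappa^{3/2}/\epsilon^3)$ | zero-respecting algorithms |
| Theorem 4.1 | $1$ | $\kappa^{1/2+o(1)}/\epsilon^3$ | PL, multi-level |
| Theorem 5.1 | $1$ | $\Omega(\kappa^{1/2}/\epsilon^3)$ | randomized algorithms |
| Theorem 5.1 | $2$ | $\Omega(\kappa/\epsilon^3)$ | randomized algorithms |
| Theorem 5.1 | $\ge3$ | $\Omega(\kappa^{3/2}/\epsilon^3)$ | randomized algorithms |

We show that one is too few and three are enough.

- For a scalar dual and $\epsilon\le\kappa^{-4}$, we save a factor $\kappa^{1-o(1)}$ under Assumptions 3.1–3.4. The algorithm never tracks the dual gradient to absolute accuracy $\epsilon/\sqrt\kappa$. It instead maintains two trajectories, at least one of which descends.
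- For $\epsilon\le c\kappa^{-2}$, we prove the lower bound $\Omega(\kappa^{\min\{m,3\}/2}/\epsilon^3)$. It holds for all randomized algorithms, with individually smooth samples, bounded gradient noise and unlimited sample reuse. The instances have $K=0$ and large primal dimension.

## 2 Related Work

### 2.1 Stochastic Compositional and Minimax Optimization

Smoothing by a proximal center is due to [5]. It was extended to PL duals in [6] and to multi-level compositions in [1]. For strongly concave duals, [2] also obtains $O(\kappa^{3/2}/\epsilon^3)$. We use the same smoothed loss as [1, 5, 6], and the recursive estimator of [7, 8] in its nested form [9]. Bisection in a scalar variable is classical. The new part of our algorithm is the way it works without an accurate dual gradient.

### 2.2 Lower Bounds

Chain constructions for stationary points come from [10, 11]. The bound $\Omega(\kappa^{3/2}/\epsilon^3)$ is proved in [3, 4] for zero-respecting algorithms under mean-squared smoothness. The authors of [3] leave randomized algorithms and low dimensions open. We treat randomized algorithms and low *dual* dimension.

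We borrow the quadratic coupling of [3], and the encoding of a direction by weakly biased signs from [12]. Hiding a location under bumps of many scales resembles lower bounds for Lipschitz bandits [13].

## 3 Preliminaries

### 3.1 Notations

Let $\Phi(x)=\max_yF(x,y)$, and let $u$ denote the second argument of $f$. For a triple $p=(x,y,z)$, define

$$V(p)=F(x,y)+\|x-z\|^2,\qquad \mathrm{res}(p)=\|\nabla_{(x,y)}V(p)\|,\qquad \Psi(z)=\min_x\{\Phi(x)+\|x-z\|^2\}.$$

We call $p$ *admissible* if $\mathrm{res}(p)\le\epsilon$. Constants $c$ (small), $C$ (large) and those in $O(\cdot)$ depend only on $K$ and on the constant $\Lambda$ below. The letter $Q$ stands for any factor of size $e^{O(\sqrt{\log\kappa})}$.

An oracle call selects one of $g^{(1)},\dots,g^{(K)},f$, a point, and a new or previously used sample. It returns the value and derivative of that sample function. New samples are independent.

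### 3.2 Assumptions

**Assumption 3.1** (Smoothness). Each $g^{(k)}(\cdot;\xi)$, each $\nabla g^{(k)}(\cdot;\xi)$ and each $\nabla f(\cdot;\zeta)$ is $\Lambda$-Lipschitz, and $\|\nabla_uf(\cdot;\zeta)\|\le\Lambda$. Hence $\nabla F$ is Lipschitz, and we normalize $F$ to be $1$-smooth.

**Assumption 3.2** (Variance). Sample values and derivatives are unbiased. The variances of $g^{(k)}(\cdot;\xi)$ and $\nabla f(\cdot;\zeta)$ are at most $\Lambda^2$.

**Assumption 3.3** (PL condition and initialization). Each $F(x,\cdot)$ attains its maximum, and $\Phi(x)-F(x,y)\le\frac\kappa2\|\nabla_yF(x,y)\|^2$, where $\kappa\ge2$. Also $\Phi(0)-\inf\Phi\le\Lambda$ and $\|\nabla F(0,0)\|\le\Lambda$.

**Assumption 3.4** (Mixed derivative). If $K\ge1$, the derivative $\nabla_u\nabla_yf$ of the mean outer function exists and is $\Lambda$-Lipschitz.

**Definition 3.5.** A point $x$ is $\epsilon$-stationary if $\|\nabla\Phi(x)\|\le\epsilon$. A pair $(x,y)$ is $(\epsilon_1,\epsilon_2)$-stationary if $\|\nabla_xF\|\le\epsilon_1$ and $\|\nabla_yF\|\le\epsilon_2$ there.

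**Remark 3.6.** Assumption 3.4 is not made in [1]. On the other hand, we drop the requirement of [1] that $f$ be Lipschitz in $y$, because together with PL it makes $F(x,\cdot)$ constant. Indeed, under both conditions $\Phi-F$ is bounded. Gradient ascent flow in $y$ then converges uniformly, along curves of bounded length. Its limit map is continuous with bounded displacement, so it is onto by Brouwer's theorem. Hence every $y$ is a maximizer.

### 3.3 Challenges

The factor $\kappa^{3/2}$ has two sources. The dual iterate may travel a distance $\sqrt\kappa/\epsilon$, and tracking its gradient to accuracy $\epsilon/\sqrt\kappa$ costs $\kappa/\epsilon^2$ calls per unit distance.

**For the upper bound, we can afford only accuracy about $\epsilon$.** At that accuracy even the sign of $\partial_yF$ may be unknown, so bisection alone does not suffice.

**For the lower bound, three dimensions cannot hold a chain of orthogonal directions.** We must hide locations instead, and stop the algorithm from skipping any of them.

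## 4 Algorithm for One Dual Variable

### 4.1 Algorithmic Design

Two observations drive the method. First, in a small neighborhood the error of the tracked dual gradient is almost constant. There are only $O(\sqrt\kappa)$ relevant values of this constant, so we can try them all. Second, the values of $V$ at two triples with nearly the same $y$ can be compared without an accurate dual gradient. Such comparisons keep the number of candidate trajectories at two.

Set

$$\theta=\frac{\epsilon}{400},\quad\lambda=25\kappa\epsilon,\quad n_0=\Big\lceil\frac1{\epsilon\kappa^3}\Big\rceil,\quad J=\lceil\sqrt{\log\kappa}\rceil,\quad B=\lceil2\kappa^{3/J}\rceil,\quad\eta=\frac{c\epsilon}{B4^J},$$

$$T_j=(B/2)^jn_0\kappa\epsilon^2,\qquad D_j=(2B)^jn_0\lambda=25\cdot4^jT_j/\epsilon.\tag{2}$$

The *band* of a triple is $\lfloor y/(\sqrt\kappa\lambda)\rfloor$. A *right trail* from $p$ is a sequence of triples $p_i$ with stamps $t_i\ge0$, starting at $(p,0)$, whose band increases by $0$ or $1$ at each entry. A *left trail* is its mirror image. A trail is *valid* if $V(p_i)+t_i$ is nonincreasing. Thus a stamp is a claimed decrease of $V$, and lowering the last stamp preserves validity.

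The procedure $\mathrm{Fork}_j(p)$ returns a left and a right trail, both with last stamp $T_j$. One of them will be valid unless a stationary point has been encountered. The base procedure $\mathrm{Fork}_0$ tries every guess for the dual error, as specified in Appendix A.2.

---

**Algorithm 1** $\mathrm{Fork}_j(p)$ for $j\ge1$, with $T=T_{j-1}$

1. Set $(\mathsf L,\mathsf R)=\mathrm{Fork}_{j-1}(p)$ and lower both last stamps to $T/2$.
2. For $t=T/2,T,\dots,(B-1)T/2$, apply steps 3–5 to $\mathsf R$ and then their mirror image to $\mathsf L$. End the round by setting both last stamps to $t+T/2$.
3. Call $\mathrm{Fork}_{j-1}$ at the last triple of $\mathsf R$. Let $\mathsf I$ be its left (inward) trail and $\mathsf O$ its right (outward) trail.
4. Choose a candidate $(p',t')$ and a reference $(o,t_o)$.
   - (a) If $\mathsf I$ never goes below the band of $p$, let $p'$ be its last triple and $t'=t+T/2$. Let $(o,t_o)$ be an entry of $\mathsf R$ in the band of $p'$.
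   - (b) Otherwise let $p'$ be a triple of $\mathsf I$ in the band of $p$. Set $t'=t-T/2$ and $(o,t_o)=(p,0)$.
5. Estimate $V(p')+t'-V(o)-t_o$ by integrating the tracked gradient from $o$ to $p'$.
   - If the estimate exceeds $-T/4$, append $\mathsf O$ to $\mathsf R$, with stamps shifted by $t$.
   - Otherwise, in case (a), delete the entries of $\mathsf R$ after $(o,t_o)$ and append $(p',t')$.
   - Otherwise, in case (b), *restart*: call $\mathrm{Fork}_{j-1}(p')$, shift its stamps by $t'$, and prepend $(p,0)$ to both trails. Take these as $(\mathsf L,\mathsf R)$ and go to the end of the round.

---

The outer loop uses a routine $\mathrm{Solve}(z,\gamma)$ that solves the smoothed problem with center $z$ to accuracy $\gamma$ (Lemma A.5).

---

**Algorithm 2** Outer loop

1. Start from $z=0$ and repeat $M=\lceil400\Lambda/T_J\rceil$ times:
   - Compute $p=\mathrm{Solve}(z,\epsilon/4)$ and call $\mathrm{Fork}_J(p)$.
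   - For the last triple $p'$ of each trail, estimate $V(p')-V(p)$, $\mathrm{res}(p)$ and $\mathrm{res}(p')$ with new samples. Accept $p'$ if the estimates are at most $-T_J/2$, $2\epsilon$ and $2\epsilon$.
   - If a triple is accepted, replace $z$ by its center.
2. Choose one iteration uniformly. For each of its calls to $\mathrm{Fork}_0$, measure the dual error accurately and select the matching guess.
3. If the run for a selected guess halted at a center $z$, return $(x,y)$ from $\mathrm{Solve}(z,c\epsilon/\kappa)$. Otherwise return $(0,0)$.

---

### 4.2 Theoretical Analysis

**Theorem 4.1.** *Let $m=1$ and $\epsilon\le\kappa^{-4}$, and let Assumptions 3.1–3.4 hold. Algorithm 2, run with a small constant multiple of $\epsilon$, makes at most*

$$e^{O(\sqrt{\log\kappa})}\,\frac{\sqrt\kappa}{\epsilon^3}$$

*oracle calls. With probability at least $9/10$, its output $x$ is $\epsilon$-stationary and $(x,y)$ is $(\epsilon,\epsilon/\sqrt\kappa)$-stationary.*

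**Remark 4.2.** The bound has no dependence on $d_x$ and no factor $\log(1/\epsilon)$. It includes the translation between the two stationarity measures. Its range contains $\epsilon\le\kappa^{-9/2}$, where the cost $O(\kappa^6/\epsilon^2)$ given by [1, Theorem C.2] at gap $\epsilon^2$ is dominated by $\kappa^{3/2}/\epsilon^3$.

**Proof Sketch.** Suppose $\mathsf R$ is valid. If $\mathsf I$ is valid too, it returns to a visited band with a visibly smaller value. So the comparison in step 5 either certifies progress or shows that $\mathsf O$ is valid. Each layer of the recursion loses a constant factor in efficiency, and the comparisons lose a power of $B$. Our choice of $J$ balances the two losses. Appendix A gives the proof.

## 5 Lower Bounds

### 5.1 Instance Design

The notation of this section and Appendix B is independent of Section 4. Let $m\le3$, let $\kappa$ be a power of $4$, and let $\epsilon\le c\kappa^{-2}$. Put

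$$(R,\rho)=\begin{cases}(1,1)&m=1,\\(\sqrt\kappa,1)&m=2,\\(1,1/\kappa)&m=3,\end{cases}\qquad\delta=\frac\epsilon{\sqrt\kappa},\quad T=\Big\lfloor\frac1{\delta R}\Big\rfloor,\quad L=\frac R{\sqrt\kappa},$$

and $A=10^4$, $\nu=10A\epsilon$, $d=\lceil C\log(1/\epsilon)\rceil$, $\Sigma=\{\pm d^{-1/2}\}^d$. Fix three smooth functions:

- $S:\mathbb R\to[0,1]$ is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0\le S'\le2$.
- $W:\mathbb R^m\to\mathbb R$ is radial, constant for $\|y\|\le2$ and zero for $\|y\|\ge10$. Its radial slope lies in $[0,1]$ and equals $1$ on $[3,9]$.
- $U:\mathbb R^m\to\mathbb R$ is radial and zero for $\|y\|\le2$. Its radial slope lies in $[0,1]$ and equals $1$ on $[3,\infty)$.

Let $o_j=40jRe_1$. *Cell* $j\le T$ is the ball of radius $15R$ about $o_j$. Its *sites* are the points of $20\rho\mathbb Z^m$ within distance $R$ of $o_j$. Independently and uniformly, draw a site $t_j$ in each cell, a vector $\vartheta_t\in\Sigma$ for every site $t$, and vectors $v_1,\dots,v_T\in\Sigma$. The primal variable is $x=(a,b_1,\dots,b_T,w_1,\dots,w_T)$, with $a\in\mathbb R^m$ and $b_j,w_j\in\mathbb R^d$.

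**Cones** lead $y$ to $t_j$. For $r\in\{\rho,2\rho,4\rho,\dots,R\}$, let $t_j^r$ be a nearest point of $r\mathbb Z^m$ to $t_j$, and set

$$H_1=\delta\sum_j\sum_rrW\big((y-t_j^r)/r\big).$$

**Pulls** move $b_j$ toward $20\nu\vartheta_t$ when $y$ is at site $t$. With $\pi(b)=b/\sqrt{1+\|b\|^2/\rho^2}$, set

$$H_2=\sum_j\Big[\tfrac12\|b_j\|^2-\sum_{\text{sites }t\text{ of cell }j}S\big(5-\|y-t\|/\rho\big)\langle20\nu\vartheta_t,\pi(b_j)\rangle\Big].$$

The pull at $t_j$ opens the switch $\chi_j=S(5-\|b_j-20\nu\vartheta_{t_j}\|/\nu)$.

**Keys** record which switches have been opened. Define

$$l_j=\sqrt{\epsilon^2+\|w_j\|^2},\quad s_j=\langle v_j,w_j\rangle-\frac{l_j}2,\quad\psi_j=S\Big(\frac{s_j}L-1\Big),\quad\tau_j=A\epsilon^2\Big(1+\frac{\langle v_j,w_j\rangle}{l_j}\Big),$$

with $\psi_0=1$ and $\psi_{T+1}=0$. Let $k(s)=A\epsilon\int_0^sS(t/\epsilon)S(3-t/L)\,dt$, and set

$$H_3=\sum_j\big[\epsilon l_j-k(s_j)-(\psi_{j-1}\chi_j+\psi_{j+1})\tau_j\big].$$

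**The guide** sends $y$ to the first unfinished cell. With $U_j=RU((y-o_j)/R)$, set

$$H_4=5\delta\Big[U_1+\sum_{j\le T}\psi_j(U_{j+1}-U_j)\Big].$$

The objective is

$$F(x,y)=-\|y/\sqrt\kappa-a\|^2+H,\qquad H=H_1+H_2+H_3+H_4.\tag{3}$$

**Samples.** Let $\alpha_r=(r/R)^{m/2-1/4}$. A sample function replaces $H_1$ by

$$\sum_j\sum_r\ \sum_{t\in r\mathbb Z^m,\ \|t-o_j\|\le2R}\alpha_r\,\zeta_{j,r,t}\,rW\big((y-t)/r\big),$$

where the sign $\zeta_{j,r,t}$ has mean $\delta/\alpha_r$ if $t=t_j^r$ and mean zero otherwise. In $H_2$, it replaces $20\nu\vartheta_t$ by $\rho\xi_t$, where $\xi_t\in\Sigma$ has mean $(20\nu/\rho)\vartheta_t$. Given the instance, all signs and coordinates are independent. Every bias is at most $1/2$ when $c$ is small.

### 5.2 Theoretical Analysis

**Theorem 5.1.** *There are absolute constants $c,\kappa_0,\Lambda>0$ with the following property. Let $m\ge1$, $\kappa\ge\kappa_0$ and $\epsilon\le c\kappa^{-2}$. For every randomized algorithm making at most*

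$$c\,\kappa^{\min\{m,3\}/2}/\epsilon^3$$

*oracle calls, there is an instance on which it outputs an $\epsilon$-stationary point or an $(\epsilon,\epsilon/\sqrt\kappa)$-stationary pair with probability at most $1/5$. The instance satisfies Assumptions 3.1–3.4 with $K=0$. It is $1/\kappa$-strongly concave in $y$, has bounded gradient noise, and has $d_x=O(\sqrt\kappa\,\epsilon^{-1}\log(1/\epsilon))$.*

**Proof Sketch.** Reaching a stationary point requires opening all $T$ switches. Locating $t_j$ from its cone takes order $1/\delta^2$ calls. Trying the sites instead takes order $\rho^2/\epsilon^2$ calls at each of order $(R/\rho)^m$ sites. Our parameters make the second cost no larger than the first. The total is therefore of order $TR^m\rho^{2-m}/\epsilon^2\asymp\kappa^{m/2}/\epsilon^3$. Appendix B gives the proof.

## 6 Conclusion

Under our assumptions and at high accuracy, the optimal exponent of $\kappa$ is $1/2$ for a scalar dual. From three dual variables on, it is at least the exponent $3/2$ of [1]. For two dual variables we prove only that it is at least $1$. We also leave open whether Theorem 4.1 holds without Assumption 3.4, for larger $\epsilon$, or without its subpolynomial factor. The algorithm is a complexity result, and we have not tested it experimentally.

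## References

[1] X. Zhang, H. Gao. On the convergence of stochastic smoothed multi-level compositional gradient descent ascent. NeurIPS, 2025.

[2] H. Zhang, M. Zhang, Z. Xu, Y. Dai. Single-loop stochastic projected damped extragradient methods for nonconvex–(strongly) concave minimax optimization. arXiv:2609.21747.

[3] S. Zhang, Q. Wu, J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206.

[4] J. Song, Z. Xu. Lower bounds for stochastic first-order algorithms with variance reduction in nonconvex–concave minimax optimization. arXiv:2610.01662.

[5] J. Zhang, P. Xiao, R. Sun, Z.-Q. Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. NeurIPS, 2020.

[6] J. Yang, A. Orvieto, A. Lucchi, N. He. Faster single-loop algorithms for minimax optimization without strong concavity. AISTATS, 2022.

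[7] L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.

[8] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[9] J. Zhang, L. Xiao. Multilevel composite stochastic optimization via nested variance reduction. SIAM J. Optim., 2021.

[10] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[11] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

[12] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

[13] R. Kleinberg, A. Slivkins, E. Upfal. Multi-armed bandits in metric spaces. STOC, 2008.

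[14] M. Nouiehed, M. Sanjabi, T. Huang, J. Lee, M. Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. NeurIPS, 2019.

[15] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.

[16] S. Minsker. Geometric median and robust estimation in Banach spaces. Bernoulli, 2015.

## A Appendix: The Upper Bound

Here $m=1$. After rescaling $\epsilon$, we may assume $\epsilon\le c\kappa^{-4}$ and aim for accuracy $6\epsilon$. We use three published facts.

- **(F1)** [14, Lemma A.5]. If $F$ is $1$-smooth and satisfies Assumption 3.3, then $\nabla\Phi(x)=\nabla_xF(x,y)$ at every maximizer $y$, and $\nabla\Phi$ is $O(\kappa)$-Lipschitz.
- **(F2)** [15, Theorem 3.5]. A Euclidean martingale started at $0$, with $n$ increments of norm at most $a$, ever reaches norm $t$ with probability at most $2e^{-t^2/(2na^2)}$.
- **(F3)** [16]. The mean of a random vector with variance $O(1)$ can be estimated within $\gamma$, with failure probability $\alpha\le1/2$, from $O((1+\gamma^{-2})\log(1/\alpha))$ samples.

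### A.1 Useful Lemmas

The function $V$ is $1$-strongly convex and $3$-smooth in $x$. Let $x^*(y,z)$ be its minimizer and $d(y,z)$ its minimum. Let $x^*(z)$ be the minimizer defining $\Psi(z)$. By strong convexity, $x^*(y,z)$ is $1$-Lipschitz in $y$, and both minimizers are $2$-Lipschitz in $z$. Put

$$\mathrm{gap}(y,z)=\Psi(z)-d(y,z)\ge0,\qquad\mathrm{err}(p)=\sqrt{\mathrm{gap}(y,z)}+\|x-x^*(y,z)\|.$$

**Lemma A.1.** *For every triple $p=(x,y,z)$:*

1. *$\mathrm{gap}(y,z)\le\frac\kappa2|\partial_yF(x,y)|^2+V(p)-d(y,z)$.*
2. *The function $\mathrm{gap}(\cdot,z)$ has a zero within $\sqrt{2\kappa\,\mathrm{gap}(y,z)}$ of $y$. If $\mathrm{gap}(y,z)>0$, then $\partial_yd(y,z)\ne0$, and all points with smaller gap lie on the side given by its sign.*
3. *$\Psi(z+\Delta)\le\Psi(z)-2\langle x^*(z)-z,\Delta\rangle+\|\Delta\|^2$.*
4. *$\sqrt{\mathrm{gap}}$ is $1$-Lipschitz in $y$, and $\mathrm{err}$ is $4$-Lipschitz in $z$.*
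5. *$\mathrm{res}\le4\,\mathrm{err}$, $\ \mathrm{err}\le2\sqrt\kappa\,\mathrm{res}$, $\ \|x-x^*(z)\|\le\sqrt2\,\mathrm{err}$, and $|V(p)-\Psi(z)|\le\frac\kappa2\mathrm{res}^2$.*

*Proof.* Part 1 follows from $\Psi(z)\le V(p)+\Phi(x)-F(x,y)$.

Taking $x=x^*(y,z)$ gives $\mathrm{gap}\le\frac\kappa2(\partial_yd)^2$. On an interval where the gap is positive, the derivative of $\sqrt{\mathrm{gap}}$ therefore has constant sign and magnitude at least $1/\sqrt{2\kappa}$. This proves part 2. For part 3, insert $x^*(z)$ in the definition of $\Psi(z+\Delta)$.

The gap is nonnegative and $2$-smooth in $y$, so $|\partial_yd|\le2\sqrt{\mathrm{gap}}$. This gives the first claim of part 4. Strong convexity gives

$$\tfrac12\|x^*(y,z)-x^*(z)\|^2\le V(x^*(z),y,z)-d(y,z)\le\mathrm{gap}(y,z),\tag{4}$$

$$d(y,z+\Delta)\ge d(y,z)-2\langle x^*(y,z)-z,\Delta\rangle-\|\Delta\|^2.$$

Together with part 3, these yield $\mathrm{gap}(y,z+\Delta)\le(\sqrt{\mathrm{gap}(y,z)}+\sqrt2\|\Delta\|)^2$. Part 4 follows.

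For part 5, let $a=\|x-x^*(y,z)\|$. Then $a\le\|\nabla_xV\|\le3a$ and $|\partial_yF|\le2\sqrt{\mathrm{gap}}+a$. Also $0\le V-d\le\frac12\|\nabla_xV\|^2$, so part 1 gives $\mathrm{gap}\le\frac\kappa2\mathrm{res}^2$. The four claims follow from these bounds, (4), and $V-\Psi=(V-d)-\mathrm{gap}$. ∎

Call an estimate of $\nabla F$ *$\gamma$-accurate* if its error is at most $\gamma$ in $x$ and at most $\gamma/\sqrt\kappa$ in $y$.

**Lemma A.2.** *Suppose $\mathrm{err}(p)\le R$ and $\gamma\le R$. Given $\gamma$-accurate estimates, a routine $\mathrm{Prox}(p,R,\gamma)$ returns a triple with the same center and $\mathrm{err}\le6\gamma$. It moves $y$ by at most $\sqrt{2\kappa}R$. It requests $O(\log^2(\kappa R/\gamma))$ estimates, all within $O(\sqrt\kappa R)$ of $(x,y)$.*

*Proof.* Bisect the interval $[y-\sqrt{2\kappa}R,\,y+\sqrt{2\kappa}R]$. At a midpoint $y'$, start from $x$ and iterate $x'\leftarrow z-\frac12\nabla_xF(x',y')$ with estimated gradients. The exact map is a $\frac12$-contraction with fixed point $x^*(y',z)$. So $O(\log(\kappa R/\gamma))$ steps give $\|x'-x^*(y',z)\|\le2\gamma$. Keep the closed half indicated by the sign of the estimate $q$ of $\partial_yF(x',y')$.

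We claim that the interval always meets $I=\{y':\mathrm{gap}(y',z)\le9\gamma^2\}$. This holds initially by Lemma A.1(2).

Suppose $q\,\partial_yd(y',z)\le0$. Then either $|\partial_yF(x',y')|\le\gamma/\sqrt\kappa$, or $\partial_yF(\cdot,y')$ vanishes on the segment from $x'$ to $x^*(y',z)$. Lemma A.1(1) at the corresponding point gives $\mathrm{gap}\le\gamma^2/2+6\gamma^2$, so $y'\in I$. Thus if $y'\notin I$, the sign is correct and the retained half meets $I$. If $y'\in I$, both halves do.

Stop when the length is at most $\gamma$, and return the midpoint with its $x'$. There $\sqrt{\mathrm{gap}}\le4\gamma$, so $\mathrm{err}\le6\gamma$. ∎

A *stride* from $p$ first applies $\mathrm{Prox}(\cdot,2\sqrt\kappa\epsilon,\theta)$. It then repeats the following $\lceil2\kappa\rceil$ times. If $\|x-z\|\le2\epsilon$, it *halts*. Otherwise it moves $z$ a distance $\epsilon$ toward $x$ and applies $\mathrm{Prox}(\cdot,5\epsilon,\theta)$.

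**Lemma A.3.** *Let $p$ be admissible and the estimates $\theta$-accurate. If the stride halts, then $\|x^*(z)-z\|\le\frac52\epsilon$. Otherwise it ends at a triple $p'$ with $\mathrm{res}(p')\le24\theta$, $V(p')\le V(p)-3\kappa\epsilon^2$, and*

$$\|x'-x\|\le\lambda,\qquad\|z'-z\|\le\lambda,\qquad|y'-y|\le\sqrt\kappa\lambda.\tag{5}$$

*It makes $O(\kappa\log^2\kappa)$ requests along a path of length $O(\kappa^{3/2}\epsilon\log^2\kappa)$.*

*Proof.* By Lemma A.1(4–5), every call to Prox meets its precondition. After each call, $\|x-x^*(z)\|\le9\theta\le\epsilon/2$. This proves the halting claim.

By Lemma A.1(3), each move of $z$ lowers $\Psi$ by at least $2\epsilon\cdot\frac32\epsilon-\epsilon^2=2\epsilon^2$. Passing between $V$ and $\Psi$ at both ends costs at most $\kappa\epsilon^2$. This proves the decrease.

There are at most $3\kappa$ moves. Hence $z$ moves by at most $3\kappa\epsilon$, and $x$ by at most $2\sqrt{2\kappa}\epsilon+6\kappa\epsilon+\epsilon/2$. The variable $y$ moves by at most $2\sqrt2\kappa\epsilon+15\sqrt2\kappa^{3/2}\epsilon$. These bounds imply (5). The remaining claims follow from Lemmas A.1(5) and A.2. ∎

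We now construct the estimates. A *state* at $w=(x,y)$ consists of inner values $h=(h_1,\dots,h_K)$, with $h_0=x$, and a gradient estimate $v$. For independent samples $\omega=(\xi^{(1)},\dots,\xi^{(K)},\zeta)$, let

$$\Gamma(w,h;\omega)=\big(\nabla_xf+\nabla g^{(1)}(h_0;\xi^{(1)})\cdots\nabla g^{(K)}(h_{K-1};\xi^{(K)})\nabla_uf,\ \partial_yf\big),$$

where $f$ is evaluated at $(x,h_K,y;\zeta)$. The *residual* $e$ stacks the vectors $h_k-g^{(k)}(h_{k-1})$ and $v-\mathbb E\Gamma(w,h;\omega)$. A *step* to $w'$ uses new samples for each of the updates

$$h_k'=h_k+g^{(k)}(h'_{k-1};\xi)-g^{(k)}(h_{k-1};\xi),\qquad v'=v+\Gamma(w',h';\omega)-\Gamma(w,h;\omega).$$

**Lemma A.4.**

1. *$\|v-\nabla F(w)\|\le C\|e\|$, and $v_y-\partial_yF(w)=\langle\mathcal A(w),e\rangle+O(\|e\|^2)$ for a deterministic map $\mathcal A$ that is $C$-bounded and $C$-Lipschitz.*
2. *A step of length at most $s$ costs $O(1)$ calls and changes $e$ by a martingale difference of norm at most $Cs$.*
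3. *A new state with $\mathbb Ee=0$ and $\mathbb E\|e\|^2\le C/n$ costs $O(n)$ calls. A new state with $\|e\|\le\gamma$, except with probability $\alpha$, costs $O((1+\gamma^{-2})\log(1/\alpha))$ calls.*

*Proof.* Let $G_k=g^{(k)}\circ\cdots\circ g^{(1)}(x)$. By induction, $\|h_k-G_k\|\le C\|e\|$ and

$$h_k-G_k=e_k+\nabla g^{(k)}(G_{k-1})^\top(h_{k-1}-G_{k-1})+O(\|e\|^2).$$

Each $\Gamma(\cdot;\omega)$ is $C$-Lipschitz, because the factors in its product are bounded and Lipschitz. This gives the first bound. By Assumption 3.4,

$$\partial_yf(x,h_K,y)-\partial_yF(w)=\langle\nabla_u\partial_yf(x,G_K,y),h_K-G_K\rangle+O(\|e\|^2).$$

All coefficients in these expansions are bounded and Lipschitz in $w$, which proves part 1.

In a step, each component of $e$ changes by a sample difference minus its conditional mean. Also $\|h'_k-h_k\|\le\Lambda^ks$. This proves part 2.

For part 3, estimate $h_1,\dots,h_K,v$ in order, using sample means or (F3). Each sampled quantity has variance $O(1)$. ∎

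A *tracker of resolution $s$* moves a state to each requested point along a segment, in steps of length at most $s$. So $N$ moves of total length $\ell$ take at most $N+\ell/s$ steps. To estimate a difference of $V$, we sum $\langle v,\Delta w\rangle$ along a segment and add the exact change of $\|x-z\|^2$. The discretization error is at most $s$ times the length.

**Lemma A.5.**

1. *For $\|z\|\le\epsilon^{-O(1)}$ and $\epsilon^{O(1)}\le\gamma\le\epsilon$, a routine $\mathrm{Solve}(z,\gamma)$ returns a triple with center $z$ and $\mathrm{err}\le\gamma$ with probability $0.99$. It makes at most $Q\kappa/\gamma^2$ calls.*
2. *If $\|x'-x\|\le D$ and $|y'-y|\le\sqrt\kappa D$, then $O((1+\sqrt\kappa D)/\eta^2)$ calls estimate $F(w')-F(w)$ with expected absolute error at most*

$$C\Big(\eta D+\eta\sqrt{1+\sqrt\kappa D}+\eta^2\sqrt\kappa D\Big).$$

*Proof.* For part 1, start from $(0,0,z)$, where $\mathrm{err}\le2\sqrt\kappa(\Lambda+2\|z\|)$. Apply $\mathrm{Prox}(\cdot,R,R/12)$ with $R=2^i\gamma$, for $i$ decreasing from $O(\log(1/\epsilon))$ to $1$. Each stage halves the bound on $\mathrm{err}$.

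Use a new state for every request, with total failure probability $2^{-i}/100$ in stage $i$. That stage costs $O(i(1+\kappa4^{-i}\gamma^{-2})\log^3\kappa)$. Summing over $i$ proves part 1.

For part 2, cut the segment into $O(1+\sqrt\kappa D)$ pieces of length at most $1$. On each piece, start an independent mean-zero state with $n=\lceil\eta^{-2}\rceil$ and take $n$ equal steps. Then $\mathbb Ee=0$ and $\mathbb E\|e\|^2\le C\eta^2$ at every step.

The $x$-components contribute expected error $C\eta D$. In the $y$-component, the linear terms of Lemma A.4(1) give independent contributions from the pieces, each with mean zero and second moment $O(\eta^2)$. The quadratic terms and the discretization contribute $O(\eta^2)$ per unit length. ∎

### A.2 Proof of Theorem 4.1

**Step 1: The base procedure.** Each iteration of Algorithm 2 uses one *main tracker*, of resolution $s=c\eta^2/\log\kappa$. Every $\lceil1/s\rceil$ steps, its state is replaced by a new one of accuracy $\eta/2$.

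$\mathrm{Fork}_0(p)$ moves the main tracker to $p$. Let $\beta_0=v_y-\partial_yF$ be its unknown dual error there. For each guess

$$b\in\frac{\theta}{4\sqrt\kappa}\mathbb Z\cap[-\theta,\theta],$$

copy the state and run $n_0$ successive strides, using $v+(0,b)$ as the gradient estimate. The copy has resolution $s_0=c\sqrt\kappa\epsilon^2/\log^3\kappa$ and is never renewed. Abandon a run that would exceed the request or path bounds of Lemma A.3.

A run *survives* if it completes all its strides and each stride satisfies three checks:

- the bounds (5) hold;
- the estimate of $\mathrm{res}$ at its end is at most $\epsilon/2$;
- the estimated change of $V$ between its endpoints is at most $-2\kappa\epsilon^2$.

Among survivors $p_0,\dots,p_{n_0}$ with $y_{n_0}\ge y_0$, take the one with the **largest** $b$. Keep the indices $i<n_0$ with $y_i=\max_{i'\le i}y_{i'}\le y_{n_0}$, followed by $n_0$. Give $p_i$ the stamp $i\kappa\epsilon^2$. Along this subsequence $y$ is nondecreasing with increments at most $\sqrt\kappa\lambda$, so it is a right trail.

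Construct the left trail symmetrically, from the **smallest** $b$ among survivors with $y_{n_0}\le y_0$. If a side has no survivor, return $(p,0),(p,T_0)$ for it.

**Step 2: Cost and accuracy of the trackers.** From (2), $T_0\asymp\epsilon/\kappa^2$ and $\kappa\epsilon\le T_J\le2^{J+1}\kappa\epsilon=O(1)$.

A round of $\mathrm{Fork}_j$ makes at most three subcalls and extends the distance from $p$ by at most two subcall radii. By induction, every trail triple lies within $D_j$ of $p$ in $x$ and $z$, and within $\sqrt\kappa D_j$ in $y$. One iteration makes at most $(3B)^J=6^JT_J/T_0\le Q\kappa^3$ base calls.

Outside its subcalls, $\mathrm{Fork}_j$ makes $O(B)$ moves of length $O(\sqrt\kappa D_j)$. The main tracker therefore travels

$$\sum_{j=1}^J(3B)^{J-j}\,O(B\sqrt\kappa D_j)\le Q\sqrt\kappa\,T_J/\epsilon,$$

at a cost of $Q\sqrt\kappa\,T_J/\epsilon^3$ calls, including renewals.

A copy travels $O(\kappa^{-3/2}\log^2\kappa)$ in $n=O(\kappa^{-2}\epsilon^{-2}\log^5\kappa)$ steps. There are $O(\sqrt\kappa)$ copies per base call, so together they also cost $Q\sqrt\kappa\,T_J/\epsilon^3$. These cost bounds hold on every run.

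An iteration has only $\kappa^{O(1)}$ renewals and copies. For a copy, $s_0\sqrt{n\log\kappa}$ is a small multiple of $\epsilon/\sqrt\kappa$. By (F2), Lemma A.4 and a union bound, the following event has probability at least $0.99$: the main tracker always has $\|e\|\le\eta$, and the residual of each copy changes by at most $c\theta/\sqrt\kappa$. Steps 3 and 4 assume this event.

**Step 3: Correctness of the base procedure.** Let $p$ be admissible. By Lemma A.4(1), $|\beta_0|\le\theta/2$, and the $x$-error of each copy is at most $\theta/2$. During a run, $v_y-\partial_yF$ differs from $\beta_0$ by at most

$$C\big(c\theta/\sqrt\kappa+\eta\kappa^{-3/2}\log^2\kappa+\epsilon^2\big)\le\frac\theta{2\sqrt\kappa}.$$

Put $\beta=\beta_0+b$. Every estimate in the run has error at most $3\theta$, so all triples of a survivor are admissible. For a stride obeying (5), the estimated change of $V$ equals

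$$\Delta V+\beta\,\Delta y+E,\qquad|E|\le4\theta\lambda=\kappa\epsilon^2/4.\tag{6}$$

Call $b$ *accurate* if $|\beta|\le\theta/(2\sqrt\kappa)$. Such a guess exists, and its estimates are $\theta$-accurate. For it, $|\beta\Delta y|\le\kappa\epsilon^2/32$. By Lemma A.3 and (6), its run either halts or survives. Call the base call *blocked* if all accurate runs halt.

*If the call is not blocked, one of its trails is valid.* To see this, take an accurate survivor, and assume by symmetry that it has $y_{n_0}\ge y_0$. The run chosen for the right trail has at least as large a guess, so its $\beta$ is at least $-\theta/(2\sqrt\kappa)$. For retained indices $i<i'$, summing (6) gives

$$V(p_{i'})-V(p_i)\le-\tfrac74(i'-i)\kappa\epsilon^2-\beta(y_{i'}-y_i)\le-(i'-i)\kappa\epsilon^2,$$

because $0\le y_{i'}-y_i\le(i'-i)\sqrt\kappa\lambda$.

**Step 4: Correctness of the recursion.** Assume that $p$ is admissible and no base call is blocked. We show by induction that one trail of $\mathrm{Fork}_j(p)$ is valid. All subcalls start at admissible triples.

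A trail visits every band between its endpoints, so the choices in step 4 of Algorithm 1 exist. Each update produces a trail with nonnegative stamps and last stamp at least $t+T/2$.

The triples $o$ and $p'$ lie in the same band, and $\sqrt\kappa\lambda\le D_0$. Their $(x,y)$-distance is thus at most $3D_j$. By (2) and the choice of $\eta$, the comparison error is at most $C\eta D_j\le T/4$. Hence an estimate of at most $-T/4$ certifies

$$V(p')+t'\le V(o)+t_o.\tag{7}$$

After a restart, (7) and the induction hypothesis give a valid trail.

Now consider a round without a restart, and suppose by symmetry that $\mathsf R$ is valid before it. Let $\bar p$ be its last triple. If the estimate is at most $-T/4$, then (7) shows that the updated $\mathsf R$ is valid.

Otherwise $\mathsf I$ is not valid. If it were, then in both cases (a) and (b) we would have

$$V(p')+t'\le V(\bar p)+t-T/2\le V(o)+t_o-T/2,$$

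which forces an estimate of at most $-T/4$. By the induction hypothesis $\mathsf O$ is valid, and so is the extended $\mathsf R$.

After the last round, both last stamps equal $BT/2=T_j$. In particular, one endpoint $p'$ of $\mathrm{Fork}_J(p)$ is admissible and satisfies $V(p')\le V(p)-T_J$.

**Step 5: The outer loop.** Every center satisfies $\|z\|\le MD_J\le\epsilon^{-O(1)}$, so Lemma A.5(1) applies. Estimate $V(p')-V(p)$ by Lemma A.5(2), with $D=D_J$. Estimate the two values of $\mathrm{res}$ from new mean-zero states with $n=\lceil\eta^{-2}\rceil$. Denote the three errors by $E_0,E_1,E_2$.

By (2) and $T_J\ge\kappa\epsilon$, we have $\mathbb E|E_0|\le CcT_J$. Also $\mathbb EE_1^2,\mathbb EE_2^2\le C\eta^2$. These bounds hold conditionally on any history, including tracker failures.

If $p'$ is accepted, Lemma A.1(5) gives

$$\Psi(z')-\Psi(z)\le-T_J/2+|E_0|+\kappa(8\epsilon^2+E_1^2+E_2^2).$$

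Since $\kappa\epsilon^2\le\epsilon T_J$, the error terms, summed over both endpoints, have expectation at most $T_J/400$. Sum over the iterations and use $\Psi(0)-\inf\Psi\le\Lambda$. A uniformly chosen iteration then accepts with probability at most

$$\frac{2\Lambda}{MT_J}+\frac1{200}\le\frac1{100}.$$

In that iteration, Solve and the trackers each fail with probability at most $0.01$. By Markov's inequality, an admissible endpoint with decrease $T_J$ is rejected with probability at most $0.02$. By Step 4, with probability at least $0.95$, Solve and the trackers succeed and the iteration contains a blocked base call.

**Step 6: The output.** For each base call of the chosen iteration, estimate $\partial_yF$ at its starting point within $\theta/(8\sqrt\kappa)$, with total failure probability $0.01$. This determines $\beta_0$ to the same accuracy. The guess nearest to the estimate of $-\beta_0$ is then accurate.

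Since some call is blocked, at least one selected run halted. Every selected run that halted has $\|x^*(z)-z\|\le\frac52\epsilon$. Therefore $\|\nabla\Phi(x^*(z))\|=2\|z-x^*(z)\|\le5\epsilon$.

With probability $0.99$, the final Solve returns a triple with $\mathrm{err}\le c\epsilon/\kappa$. By (F1) and Lemma A.1(5), it satisfies

$$\|\nabla\Phi(x)\|\le6\epsilon,\qquad\|\nabla_xF(x,y)\|\le6\epsilon,\qquad|\partial_yF(x,y)|\le\epsilon/\sqrt\kappa.$$

The total failure probability is below $0.1$.

Each iteration costs $Q\sqrt\kappa\,T_J/\epsilon^3$, including Solve and the tests, and $MT_J=O(1)$. The output step costs $Q\kappa^4/\epsilon^2\le Q/\epsilon^3$. This proves the theorem. ∎

## B Appendix: The Lower Bound

Constants in this appendix are absolute. Note that $\delta R=\epsilon L$ and $L\ge\epsilon$.

### B.1 Useful Lemmas

**Lemma B.1.** *The function (3) is $1/\kappa$-strongly concave in $y$. Its sample functions are unbiased and $O(1)$-smooth, with $O(1)$ gradient noise. Moreover, $\Phi(0)-\inf\Phi$ and $\|\nabla F(0,0)\|$ are $O(1)$.*

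*Proof.* Cones, sample bumps and site cutoffs are supported inside their cells. At most one site cutoff is nonzero at any $y$. So the $y$-Hessians of $H_1$ and $H_2$ are $O(\delta/\rho)$ and $O(\nu/\rho)$.

The third derivative of $U$ decays like $\|y\|^{-2}$. Hence

$$\|\nabla^2(U_{j+1}-U_j)\|=O\big(R^{-1}(1+\|y-o_j\|/R)^{-2}\big),$$

and the $y$-Hessian of $H_4$ is $O(\delta/R)$. In total $\|\nabla_y^2H\|=O(\epsilon/\rho)\le1/\kappa$. The quadratic in (3) has $y$-Hessian $-2I/\kappa$, which proves strong concavity.

For $i=0,1,2$, the $i$-th derivatives of $\psi_j$, $\chi_j$ and $\tau_j$ are $O(L^{-i})$, $O(\epsilon^{-i})$ and $O(\epsilon^{2-i})$. For $\psi_j$ we use $l_j\ge2s_j\ge2L$ wherever it varies. The Hessians of $\epsilon l_j$ and $k(s_j)$ are $O(1)$. Each block of variables occurs in at most three summands of $H_3$, so $H_3$ is $O(1)$-smooth.

The $w$-Hessian of $H_4$ is block diagonal with norm $O(\delta R/L^2)=O(1)$. Its mixed Hessian has norm $O(\delta\sqrt T/L)=O(1)$.

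At any $y$, only $O(1)$ sample bumps of each scale are nonzero. Their total gradient is $O(\sum_r\alpha_r)$ and their total Hessian is $O(\sum_r\alpha_r/r)$. Both sums are bounded: $r\ge1$ if $m\le2$, and $\alpha_r/r=r^{1/4}$ if $m=3$. The sampled pull has gradient $O(\rho)$ and Hessian $O(1)$. Unbiasedness holds by construction.

Finally, $\inf\Phi\ge\inf H\ge-O(\delta R+\nu\rho+T\delta R)=-O(1)$. At $x=0$ we have $H\le T\epsilon^2+5\delta(\|y\|+40R)$, so $\Phi(0)=O(1)$. Also $\|\nabla F(0,0)\|=O(\delta)$. ∎

**Lemma B.2.** *If $\|\nabla_xF\|\le\epsilon/10$ and $\|\nabla_yF\|\le\delta/10$, then $s_T>0$.*

*Proof.* Since $\nabla_yH=\nabla_yF+\nabla_aF/\sqrt\kappa$, we have $\|\nabla_yH\|\le\delta/5$.

*Keys.* Fix $j$, and put $n=w_j/l_j$ and $q=\langle v_j,n\rangle=\frac12+s_j/l_j$. Differentiation gives

$$\nabla_{w_j}H=\epsilon n-\sigma(v_j-n/2)-\gamma(v_j-qn),$$

where $\gamma=(\psi_{j-1}\chi_j+\psi_{j+1})A\epsilon^2/l_j\ge0$ and

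$$\sigma=k'(s_j)+\frac{S'(s_j/L-1)}L\big[\chi_{j+1}\tau_{j+1}+\tau_{j-1}-5\delta(U_{j+1}-U_j)\big].$$

Terms containing $\tau_0$ or $\tau_{T+1}$ are omitted. The guide contributes at most $400\epsilon$ in magnitude to $\sigma$, and only for $s_j\in[L,2L]$. Also $k'=A\epsilon$ on $[\epsilon,2L]$. So $\sigma\ge0$ everywhere, and $\sigma\ge4\epsilon$ for $s_j\in[\epsilon,2L]$.

The component of the gradient along $v_j$ is

$$\epsilon q-\sigma(1-q/2)-\gamma(1-q^2).\tag{8}$$

This is at most $-\epsilon$ when $s_j\in[\epsilon,2L]$. Therefore each key is either *out* ($s_j<\epsilon$, $\psi_j=0$) or *in* ($s_j>2L$, $\psi_j=1$).

We claim that

$$\text{key }j\text{ is out}\quad\Longrightarrow\quad\psi_{j-1}\chi_j+\psi_{j+1}<1.\tag{9}$$

Suppose not. If $l_j\le10\epsilon$, then $\gamma(1-q^2)\ge A\epsilon^4/l_j^3\ge10\epsilon$, and (8) is at most $-9\epsilon$. If $l_j>10\epsilon$, then $q<0.6$ and $\|n\|^2>0.99$, and there are three cases.

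- If $q\le-1/4$, then (8) is at most $-\epsilon/4$.
- If $q>-1/4$ and $\gamma\ge2\epsilon$, then (8) is at most $0.6\epsilon-1.28\epsilon$.
- If $q>-1/4$ and $\gamma<2\epsilon$, then the component orthogonal to $v_j$ has norm $(\epsilon+\sigma/2+\gamma q)\|n-qv_j\|\ge\frac\epsilon2\sqrt{0.63}$.

Each case contradicts $\|\nabla_{w_j}H\|\le\epsilon/10$, so (9) holds.

By (9), the keys that are in form an initial segment. Suppose some key is out, and let $j$ be the first. Then $H_4$ equals $5\delta U_j$ as a function of $y$. We show that $\chi_j=1$, contradicting (9).

*Pulls.* For every $i$, we have $\|\nabla_{b_i}H_3\|\le4A\epsilon^2/\nu\le\epsilon/2$. Hence $\|\nabla_{b_i}H_2\|\le\nu$, and so $\|b_i\|\le21\nu$. It follows that $\|\nabla_yH_2\|=O(\nu^2/\rho)\le\delta/5$. Thus

$$\|\nabla H_1+5\delta\nabla U_j\|\le2\delta/5.\tag{10}$$

*Cones.* We have $\|t_i^r-t_i\|<r$. So scale $r$ of cone $i$ has nonzero gradient only when $r<\|y-t_i\|<11r$. At most four scales qualify, so $\|\nabla H_1\|\le4\delta$. If $\|y-t_j\|>8R$, then $\|\nabla U_j\|=1$, and (10) fails.

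Suppose $4\rho\le\|y-t_j\|\le8R$. Only cone $j$ contributes. Each of its nonzero bump gradients makes an angle of at most $30^\circ$ with $y-t_j$, and so does $\nabla U_j$ if it is nonzero. Some scale satisfies $4r\le\|y-t_j\|\le8r$ and contributes a gradient of norm $\delta$. Again (10) fails.

Therefore $\|y-t_j\|<4\rho$, and the cutoff at $t_j$ equals $1$. Since $\nabla\pi(b_j)=I+O(\nu^2/\rho^2)$, the bound $\|\nabla_{b_j}H_2\|\le\nu$ gives $\|b_j-20\nu\vartheta_{t_j}\|\le2\nu$. Hence $\chi_j=1$, the desired contradiction. All keys are in. ∎

Say that a query *hits* $j$ if $\|b_j-20\nu\vartheta_{t_j}\|\le5\nu$. Near any other query, $\chi_j$ vanishes identically. Set

$$n_1=\lfloor c_1\rho^2/\epsilon^2\rfloor,\qquad n_2=\lfloor c_2R^m\rho^{2-m}/\epsilon^2\rfloor\le c_2/\delta^2,$$

where $c_1$ is small and $c_2$ is much smaller. Count the output as a final query, and suppose there are $N\le n_2T/2$ queries. We use Hoeffding's inequality in the form

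$$\Pr\big(\langle v,b\rangle\ge\|b\|/2\big)\le e^{-d/8}\qquad\text{for fixed }b\ne0\text{ and uniform }v\in\Sigma.\tag{11}$$

**Lemma B.3.** *For each $j$, with probability at least $19/20$, no query hits $j$ until $n_2$ queries with $y$ in cell $j$ have been answered.*

*Proof.* Replace $\chi_j$ by $0$ in the oracle. This does not change the queries up to and including the first hit of $j$. Stop after $n_2$ queries in cell $j$.

*Few queries reach the correct site.* Condition on all randomness except $t_j$ and the signs $\zeta_{j,r,t}$. The answers are then functions of the signs read, where a query reads the signs of all bumps whose support contains it. Let $P_t$ be the law of this transcript when $t_j=t$, and let $P_0$ be its law with fair signs.

The divergence from a fair sign to one with mean $\beta\le1/2$ is $-\frac12\log(1-\beta^2)\le\beta^2$. Reading a sign again contributes nothing. A query can read the biased sign of scale $r$ only if it lies within $11r$ of $t$. For a fixed query and a uniform site $t$, this has probability $O((r/R)^m)$. Since $P_0$ does not depend on $t$, the chain rule gives

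$$\mathbb E_t\,\mathrm{KL}(P_0\|P_t)\le Cn_2\sum_r\Big(\frac rR\Big)^m\frac{\delta^2}{\alpha_r^2}=Cn_2\delta^2\sum_r\Big(\frac rR\Big)^{1/2}=O(c_2).$$

Under $P_0$, the expected number of queries within $5\rho$ of a uniform site is $O(n_2(\rho/R)^m)=O(c_2\rho^2/\epsilon^2)$. By the inequalities of Markov and Pinsker, the probability that at least $n_1$ queries fall within $5\rho$ of $t_j$ is $O(c_2/c_1+\sqrt{c_2})\le1/40$.

*Few queries at that site do not suffice.* Now condition on all randomness except $\vartheta_{t_j}$ and the samples $\xi_{t_j}$. Stop also after $n_1$ queries within $5\rho$ of $t_j$. Only such queries read $\xi_{t_j}$.

A hit implies $b_j\ne0$ and $\langle\vartheta_{t_j},b_j\rangle\ge\|b_j\|/2$. If the coordinates of $\xi_{t_j}$ were fair, the queries would be independent of $\vartheta_{t_j}$. By (11), a hit would then have probability at most $Ne^{-d/8}$.

At most $n_1d$ coordinates are read. So the likelihood ratio of the true law to the fair law has second moment at most

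$$\big(1+(20\nu/\rho)^2\big)^{n_1d}\le e^{d/16}.$$

By Cauchy–Schwarz, the true probability of a hit is at most $\sqrt Ne^{-d/32}\le1/40$. Adding the two failure probabilities proves the lemma. ∎

### B.2 Proof of Theorem 5.1

At most $N/n_2\le T/2$ cells receive $n_2$ queries. If every $j$ is hit, the exceptional event of Lemma B.3 must therefore occur for at least $T/2$ indices. By Markov's inequality, this has probability at most $1/10$.

Fix $j$, and consider a query that does not hit $j$ and has $s_i<0$ for all $i\ge j$. Near it, the functions $k(s_i)$, $\psi_i$ and $\psi_{i-1}\chi_i+\psi_{i+1}$ vanish for all $i\ge j$. Its answer thus agrees with that of an oracle with these terms deleted. That oracle does not depend on $v_j,\dots,v_T$.

Apply (11) to the run with the deleted terms. The probability that $j$ is never hit, while some query has $s_i\ge0$ for some $i\ge j$, is at most $NTe^{-d/8}$. A union bound over $j$ gives

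$$\Pr(s_T>0\text{ at the output})\le\tfrac1{10}+NT^2e^{-d/8}\le\tfrac15.$$

By Lemma B.2, this bounds the probability of an $(\epsilon/10,\delta/10)$-stationary output. It also covers an $\epsilon/10$-stationary $x$, because $x$ and its maximizer form an $(\epsilon/10,0)$-stationary pair. The probability is an average over instances, so the bound holds for some fixed instance. The permitted number of queries is

$$n_2T/2\asymp\sqrt\kappa\,R^{m-1}\rho^{2-m}/\epsilon^3=\kappa^{m/2}/\epsilon^3.$$

It remains to normalize. Let $C_0\ge2$ bound the smoothness in Lemma B.1. Given target parameters $\bar\kappa\ge C_0$ and $\bar\epsilon$, let $\kappa$ be the largest power of $4$ not exceeding $\bar\kappa/C_0$, and let $\epsilon=10C_0\bar\epsilon$. Then $F/C_0$ is $1$-smooth and $1/\bar\kappa$-strongly concave, and it satisfies the other assumptions with an absolute $\Lambda$. Stationarity for $F/C_0$ at the target parameters implies the hypothesis of Lemma B.2.

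For $m>3$, add $-\|y'\|^2/\kappa$ in the extra dual coordinates $y'$ to the three-dimensional instance before normalizing. ∎
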